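# THE STABILITY THRESHOLD OF GOSSIP SGD ON FINELY ROUGH LOSS LANDSCAPES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gossip-based training has been observed to remain stable at learning rates where all-reduce training fails. We prove such a separation, and determine its size, for rough losses. These are sufficiently fine perturbations of an $\ell$-smooth envelope whose gradients deviate from the envelope's by a relative root-mean-square amount $\kappa$. If the gradient noise has a regular density and mixing is fast enough, SGD with or without local momentum is stable when $\eta\ell(1+\kappa^2/n)<2$. Here $n$ counts the distinct models held by the $m$ workers: $1$ for all-reduce, $m/2$ for random pairwise gossip, and $m$ for invertible mixing. For isotropic quadratic envelopes and symmetric protocols, we find the exact fine-scale threshold for divergence of the expected loss. Without momentum, gossip raises it by a factor that tends to $n$ as $\kappa$ grows. For plain SGD with invertible mixing and uniformly sharp roughness, an arbitrarily small random initial disagreement can replace the noise. This yields a planar loss on which full-batch gossip reaches low expected loss at nearly $m$ times the learning rate at which full-batch gradient descent diverges. Finally, on a family of strongly rough losses, every method that queries one gradient per step needs $\Omega(n)$ times as many steps as gossip to reach high accuracy.

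## 1 INTRODUCTION

Decentralized SGD lets each worker keep its own model and average it with a few peers. Its convergence theory treats centralized training as the benchmark and bounds the cost of imperfect averaging (Lian et al., 2017; Koloskova et al., 2020). Experiments at large learning rates show the opposite ordering. Zhang et al. (2021) found vision and speech models that diverge under all-reduce and train under gossip. Anonymous (2027) report a similar contrast in language-model pre-training. They also find that globally averaging the parameters after every step does not reproduce it.

The accompanying theory does not reach this regime. Anonymous (2027) prove that gossip lowers sharpness in scalar deep linear networks with small label noise. Their theorems require $\eta h<2$, where $h$ is the sharpness, so the centralized method is linearly stable too. We ask whether gossip can be stable when centralized SGD diverges at every batch size, how large the gap can be, and whether a better centralized optimizer could close it.

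We answer these questions for losses that are smooth at a coarse scale and rough at a fine scale. The gradient then has two sources of error relative to the coarse descent direction. Sampling error depends on the minibatch, and all-reduce averages it. The error due to roughness depends on the parameters, so all workers in an all-reduce run make the same error. Gossip workers hold different parameters. We prove that their roughness errors stay almost uncorrelated throughout training, even when they use identical data.

**Our contributions.** The results for gossip require a sufficiently fine roughness scale and one of two sources of disagreement: gradient noise with a regular density, or uniformly sharp roughness (Assumption 2).

- **Stability threshold.** For general nonconvex envelopes, we prove stability at all times when $\eta h_n<2$ and a mixing condition holds, where $h_n=\ell(1+\kappa^2/n)$ (Theorem 1). For isotropic quadratic envelopes and symmetric protocols, we determine the exact threshold, which shows that $h_n$ is sharp for large $\kappa$ (Theorem 2).
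- **Separation from centralized training.** We construct a loss on which centralized SGD diverges almost surely beyond $\eta h\approx2$, while gossip reaches low expected loss up to $\eta h\approx2n$. With invertible mixing this includes exact gradients (Theorem 3). On staircase losses, gossip is faster by a factor of order $n$ than every method that queries one gradient per step (Theorem 4).

We do not prove that language-model losses satisfy our assumptions.

## 2 RELATED WORK

**Rough Landscapes and Smoothing.** Evaluating gradients at independently perturbed points is a standard way to smooth a loss (Duchi et al., 2012; Haruki et al., 2019; Biroli et al., 2020). Kleinberg et al. (2018) observed that SGD noise has a smoothing effect of its own. Vardhan & Stich (2022) analyze perturbed SGD on a smooth function plus a rough one. Kong & Tao (2020) relate deterministic gradient descent on two-scale losses to a stochastic iteration, assuming that regular invariant laws exist. Our loss class builds on the last two papers. Shattered gradients in deep networks (Balduzzi et al., 2017) give further motivation.

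**Decentralized Training.** The closest idea is due to Zhang et al. (2021), who attribute the advantage of gossip to the smoothing of a rough landscape. Their theorem covers one step and assumes independent Gaussian worker deviations. It does not show that centralized SGD fails. We derive the required decorrelation from the dynamics and prove both sides of the separation. Zhu et al. (2023), Wang & Johansson (2026), and Anonymous (2027) study disagreement as a sharpness regularizer.

The spectral sum in Equation (8) below is known. It gives the effective number of neighbors of Vogels et al. (2023) and the slow drift of Anonymous (2027), and a related sum appears in Takezawa et al. (2026). For the sampling noise studied by Vogels et al., all-reduce is the best topology. For roughness, it does no better than a single worker.

**Expanding Maps.** Our noise-free argument uses a bounded-variation inequality of the kind introduced by Lasota & Yorke (1973) and applied to weakly coupled maps by Keller & Liverani (2006). Strong expansion lets us treat any invertible mixing matrix. Our momentum analysis uses the standard auxiliary iterate (Yu et al., 2019).

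## 3 NOTATIONS AND PRELIMINARIES

### 3.1 Decentralized Training

The $m$ workers share a locally Lipschitz loss $L:\mathbb R^d\to\mathbb R$. At points of nondifferentiability, $\nabla L$ is a fixed Borel choice of a limit of nearby gradients. With learning rate $\eta>0$ and momentum $\beta\in[0,1)$, the updates are

$$
\begin{aligned}
\hat g_{i,t}&=\nabla L(\theta_{i,t})+\xi_{i,t},\qquad v_{i,t+1}=\beta v_{i,t}+(1-\beta)\hat g_{i,t},\\
\theta_{i,t+1}&=\sum_j(W_t)_{ij}(\theta_{j,t}-\eta v_{j,t+1}).
\end{aligned}\tag{1}
$$

Write $\Theta_t=(\theta_{i,t})_i$ and $\bar\theta_t=m^{-1}\sum_i\theta_{i,t}$. The initial configuration is bounded, and $v_{i,0}=0$. Given the past, the sampling errors $\xi_{i,t}$ are independent and centered. The law of $\xi_{i,t}$ depends only on $\theta_{i,t}$ and has second moment at most $\sigma^2$.

A *protocol* draws each $W_t$ from a fixed law on finitely many doubly stochastic matrices, independently of the past and of $\xi_t$. We assume $\mathbb E|W_tx|^2\le\rho^2|x|^2$ for all $x\perp\mathbf 1$, with $\rho<1$. Workers with equal rows in $W_t$ form a *group*, and hold the same model after mixing. Let $n$ be $m$ divided by the largest group size that occurs. We call the following three protocols *symmetric*.

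| Protocol | $n$ | $\rho^2$ |
|---|---|---|
| Global averaging, $W_t=J=\mathbf 1\mathbf 1^\top/m$ | $1$ | $0$ |
| Averaging over a uniformly random perfect matching | $m/2$ | $\frac{m-2}{2(m-1)}$ |
| Fixed symmetric $W$ with distinct rows, invariant under a transitive permutation group | $m$ | $\lVert W-J\rVert_2^2$ |

From a common initialization, global averaging is centralized SGD with momentum. Random matching is the protocol in the experiments of Anonymous (2027).

### 3.2 Rough Losses

The *envelope* is a function $F\ge0$ with $\ell$-Lipschitz gradient, where $\ell>0$. Put $e=\nabla L-\nabla F$ and $\chi=1+|\nabla F|$.

**Assumption 1 (Roughness at scale $\epsilon$).** There are $\kappa,G\ge0$, $B\ge\max\{1,\sigma\}$, and a random vector $u$ with $|u|\le\epsilon\le1$ such that $|e|\le B\chi$, $|L-F|\le B\epsilon\chi^2$, and, for every $\theta$,

$$
\begin{aligned}
|\mathbb E_u e(\theta+u)|&\le B\epsilon\chi(\theta),\\
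\mathbb E_u|e(\theta+u)|^2&\le G^2+\kappa^2|\nabla F(\theta)|^2+B\epsilon\chi(\theta)^2.
\end{aligned}\tag{2}
$$

The assumption is *tight* if also $\mathbb E_u|e(\theta+u)|^2\ge G^2+\kappa^2|\nabla F(\theta)|^2-B\epsilon\chi(\theta)^2$.

The vector $u$ is used only in the analysis. In the following examples $B$ is independent of $\epsilon$, and the last two are tight.

1. *Any small perturbation.* Suppose $|L-F|\le\epsilon^2\chi$ and $|e|^2\le G^2+\kappa^2|\nabla F|^2$. Take $u$ uniform on the ball of radius $\epsilon$. The divergence theorem gives the first bound in (2).
2. *Periodic ripples* (Kong & Tao, 2020). Let $L=F+\epsilon\phi(\cdot/\epsilon)$, where $\phi$ is Lipschitz with period $d^{-1/2}$ in each coordinate. Take $u$ uniform on a period cube of the ripple. Then $\kappa=0$, and $G^2$ is the mean of $|\nabla\phi|^2$.
3. *Staircases, or softly rounded weights.* Let $L=F\circ S$ with $S(\theta)_a=\int_0^{\theta_a}Z_a$. Each $Z_a\ge0$ is bounded and has period $\epsilon/\sqrt d$, mean $1$, and variance $\kappa^2$. Then $|S(\theta)-\theta|\le\epsilon$ and $e_a=(Z_a-1)\partial_aF+O(\epsilon)$. The same $u$ gives (2) with $G=0$.

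Identical workers with exact gradients remain identical, so something must separate them.

**Assumption 2 (Source of disagreement).** One of the following holds.

- **(N) Noise.** At every state, the sampling error has a weakly differentiable density $\varrho$ with $\int(1+|z|^2)|\nabla\varrho(z)|\,dz\le B$.
- **(H) Sharp pieces.** We have $\beta=0$, every mixing matrix is invertible, and $\Theta_0$ has a compactly supported $C^1$ density. The sampling error has a state-independent law and may be zero. Disjoint open convex cells cover $\mathbb R^d$ up to a null set. Each cell $U$ contains a ball of radius $r_U\le\epsilon$ and has diameter at most $Br_U$. On $U$, the loss is $C^3$ up to the boundary and satisfies
$$\|(\nabla^2L)^{-1}\|\le Br_U,\qquad \|(\nabla^2L)^{-1}\|^2\,\|\nabla^3L\|\le B.$$

For example, $F+\epsilon^{-1}\operatorname{dist}(\theta,\epsilon d^{-1/2}\mathbb Z^d)^2$ has such cells if $\nabla^3F$ is continuous and bounded and $\epsilon$ is small.

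**Constants.** Positive constants $c,C,\epsilon_0$ may depend on the dimension, protocol, and all fixed parameters in the hypotheses. They depend on $\sigma$ only through $B$, and never on $\epsilon$, time, or the initialization. Constants $C_0$ may also depend on the initial law and the initial values of $F$.

## 4 WHY GOSSIP TOLERATES LARGER LEARNING RATES: AVERAGING THE LANDSCAPE

### 4.1 The stability threshold

Set
$$
\alpha=\eta\ell,\qquad h_n=\ell\Big(1+\frac{\kappa^2}{n}\Big),\qquad \omega=\rho+2\beta,\qquad \gamma=\min\Big\{1-\rho,\frac{1-\beta}{2}\Big\}.
$$

**Theorem 1 (Stability for general envelopes).** *Let Assumptions 1 and 2 hold. Suppose that, for some $\delta\in(0,1)$,*
$$
\eta h_n\le2(1-\delta),\qquad \omega\alpha\sqrt{1+\kappa^2}\le\frac{\delta\gamma}{20}.\tag{3}
$$
*Then, for $\epsilon\le\epsilon_0$ and every $T\ge1$,*
$$
\frac1T\sum_{t=1}^T\mathbb E|\nabla F(\bar\theta_t)|^2\le\frac{C_0}{T}+2\Gamma,\qquad
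\Gamma=\frac{\alpha}{\delta}\Big(\frac{G^2}{n}+\frac{\sigma^2}{m}\Big)+\frac{50\omega^2\alpha^2}{\delta^2\gamma^2}(G^2+\sigma^2)+C\epsilon.\tag{4}
$$
*If also $|\nabla F|^2\ge2\mu F$ with $0<\mu\le\ell$, then for every $t\ge1$,*
$$
\mathbb EL(\bar\theta_t)\le C_0\Big(1-\frac{\delta\eta\mu}{5}\Big)^{t-1}+\frac{6\Gamma}{\mu}.\tag{5}
$$
*The constants are uniform over compact sets of positive learning rates satisfying (3).*

The proof is in Appendix C. Sampling variance is divided by the number of workers, whereas roughness is divided by the number of distinct models. The second condition in (3) is vacuous for centralized SGD without momentum. For any fixed protocol and momentum, it follows from the first when $\kappa$ is large, because $\alpha\le2n/\kappa^2$.

**From a sufficient condition to the exact threshold.** Let $F(\theta)=\frac\ell2|\theta|^2$ and fix a group $\mathcal S$ of a symmetric protocol. Run (1) on $F$ itself in dimension one, from zero and without noise. Add $\kappa\ell$ to the first gradient of each worker in $\mathcal S$, and denote the resulting configurations by $x_k\in\mathbb R^m$. Define
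$$
\Lambda=\frac1{|\mathcal S|}\sum_{k\ge1}\mathbb E|x_k|^2.
$$
For the actual run on $L$, write $R_T=T^{-1}\sum_{t=1}^T\mathbb EL(\bar\theta_t)$.

**Theorem 2 (Exact threshold).** *Let $F=\frac\ell2|\theta|^2$, let Assumption 1 be tight, and let Assumption 2 hold, with $G>0$ in case (H). Take a symmetric protocol for which the noiseless algorithm on $F$ converges geometrically in mean square. For $\beta=0$, this means $0<\alpha<2$.*

*If $\Lambda\ne1$ and $\epsilon\le\epsilon_0$, then $R_T$ is bounded when $\Lambda<1$ and grows exponentially when $\Lambda>1$. Moreover:*

*(a) For every $\beta$, with equality for global averaging,*
$$
\Lambda\ge\frac{\alpha\kappa^2}{n\big(2-\alpha\frac{1-\beta}{1+\beta}\big)}.\tag{6}
$$

*(b) If $\beta=0$ and $\kappa>0$, there is a unique $\eta_*$ at which $\Lambda=1$, and $\Lambda$ increases with $\eta$. Global averaging has $\eta_*=2/h_1$. For $n>1$,*
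$$
\frac2{h_1}<\eta_*\le\frac2{h_n},\qquad \lim_{\kappa\to\infty}\frac{\eta_*}{2/h_1}=n.\tag{7}
$$

*(c) If $\beta=\kappa=0$ and the sampling variance equals $\sigma^2$ at every state, all limit points of $R_T$ lie within $C\epsilon$ of $\frac{\eta}{2(2-\alpha)}\big(\frac{G^2}{n}+\frac{\sigma^2}{m}\big)$.*

The proof is in Appendix D. For a fixed matrix with eigenvalues $\lambda_j$, distinct rows, and $\beta=0$, it gives
$$
\Lambda=\frac{\alpha^2\kappa^2}{m}\sum_{j=1}^m\frac{\lambda_j^2}{1-\lambda_j^2(1-\alpha)^2}.\tag{8}
$$
For eight randomly matched workers, $\beta=0$, and $\kappa=10$, the threshold for $\eta\ell$ rises from about $0.020$ to about $0.062$.

Sampling variance does not appear in $\Lambda$. Global parameter averaging has $n=1$ and brings no gain, in agreement with the control experiment of Anonymous (2027). Part (c) describes a milder failure: a loss plateau that larger batches cannot remove and that gossip divides by $n$.

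### 4.2 Separation from centralized training

Divergence in expectation could be caused by rare trajectories. The next result is almost sure, and it covers exact gradients.

**Theorem 3 (Divergence against low loss).** *Fix a protocol with $n>1$, and let $\beta=0$, $\delta\in(0,1/2)$, $\Delta>0$, and $\sigma_0\in(0,1]$. There are $h>0$ and a locally Lipschitz loss $L\ge0$ on $\mathbb R^2$, with $|L-\frac12|\theta|^2|\le\Delta(1+|\theta|)$, such that the following hold for $\xi\sim\mathcal N(0,\sigma^2I/2)$ and every $\sigma\in[\sigma_0,1]$.*

*(a) If $\eta h\le2(1-\delta)$, centralized SGD has bounded expected loss.*

*(b) If $2(1+\delta)\le\eta h\le2n(1-\delta)$, centralized SGD satisfies $L(\theta_t)\to\infty$ almost surely from every $|\theta_0|\ge1$, whereas gossip satisfies*
$$\limsup_{t\to\infty}\mathbb EL(\bar\theta_t)\le\Delta.$$

*If all mixing matrices are invertible, then $n=m$ and one may take $\sigma_0=0$, provided the gossip initialization has a compactly supported $C^1$ density. For that loss, a fixed $W$, and $\sigma=0$, Lebesgue-almost every initial configuration satisfies $\liminf_TT^{-1}\sum_{t=1}^TL(\bar\theta_t)\le\Delta$ at each learning rate in (b).*

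The initial density may be concentrated arbitrarily close to the centralized starting point. The loss is a small modification of $\frac12g^2$ for a scalar predictor with $|\nabla g|^2\approx h$. Thus $h$ plays the role of the sharpness in Anonymous (2027), and gossip moves the boundary from $2/h$ to nearly $2n/h$.

**Can another centralized optimizer close the gap?** Fix a positive integer $\kappa^2$. Let $\mathcal L_{\kappa,\epsilon}$ consist of all staircase losses $\frac12|S(\theta)-\theta_*|^2$ from Example 3 with $\theta_*\in\{\pm d^{-1/2}\}^d$ and step functions $Z_a$ taking values in $\{0,1+\kappa^2\}$.

A *$k$-point method* is a randomized algorithm that accesses the loss only through $k$ exact gradient queries per step. It can simulate state-independent sampling noise. All-reduce training is then a one-point method, whether it uses momentum, Adam, Muon, clipping, or iterate averaging.

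**Theorem 4 (An optimal speedup).** *Let $0<\Delta<1/2$.*

*(a) For every $\epsilon$, a $k$-point method that attains expected loss at most $\Delta$ on all of $\mathcal L_{\kappa,\epsilon}$ needs at least $\frac{\kappa^2}{k}\log\frac1{2\Delta}$ steps.*

*(b) Let $\beta=0$, $\kappa\ge80n/\gamma$, and $\Delta\le1/(4n)$. Use isotropic Gaussian sampling noise with sufficiently small $\sigma>0$, and then take $\epsilon$ sufficiently small. Started at zero with $\eta=1/h_n$, gossip attains expected loss at most $\Delta$ on all of $\mathcal L_{\kappa,\epsilon}$ in $O\big(\frac{\kappa^2}{n}\log\frac1{2\Delta}\big)$ steps, with an absolute implied constant.*

Both theorems are proved in Appendix E.

## 5 CONCLUSION

On finely rough losses, the largest stable learning rate depends on the number of distinct points at which gradients are evaluated. All-reduce uses one point at every batch size. Under our assumptions, gossip maintains $n$ points with almost uncorrelated roughness errors. When roughness dominates, this gains a factor approaching $n$ in the learning rate. On staircase losses, no one-point method can match the resulting speed.

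## A DISCUSSION AND LIMITATIONS

**Mathematical scope.** The admissible scale $\epsilon_0$ is independent of time, but depends on the dimension and protocol. Under (N), it also depends on the regularity of the noise, and hence on batch size. Condition (N) requires noise in every direction, and (H) requires large curvature in every direction. The upper bounds do not cover adaptive optimizers or clipping. Theorem 4 does not cover methods that query loss values.

**Interpretation.** The mechanism does not lower the Hessian at the averaged model, so it complements sharpness regularization. Its role in language models remains an empirical question. A direct test is to evaluate one large common batch at every worker's parameters. The mechanism predicts similar losses and weakly correlated gradients across distinct models.

## B DECORRELATION AT ALL TIMES

### B.1 Notation

For a configuration $V$, let $\|V\|^2=m^{-1}\sum_i|V_i|^2$ and $\|V\|_{L^2}^2=\mathbb E\|V\|^2$. A bar denotes the worker mean, and $P=I-J$. With $p_t=\eta\beta v_t/(1-\beta)$, the updates become
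$$
q_t=p_t+\eta\hat g_t,\quad p_{t+1}=\beta q_t,\quad Y_{t+1}=\Theta_t-(1-\beta)q_t,\quad\Theta_{t+1}=W_tY_{t+1}.\tag{B.1}
$$
Define
$$
w(\Theta,p)^2=1+|\nabla F(\bar\theta)|^2+\ell^2\|P\Theta\|^2+\ell^2\|p\|^2,\qquad M_t=\mathbb Ew(\Theta_t,p_t)^2.
$$
The function $w\ge1$ is Lipschitz, and mixing does not increase it. Also $\chi(\theta_i)\le Cw$, so $|\nabla L(\theta_i)|\le Cw$. It follows that every $M_t$ is finite.

For a configuration $V$, put $\tilde V=(V,-\frac{\beta}{1-\beta}V)$. We measure the regularity of a random state $X$ by
$$
\mathcal B(X)=\sup\big\{\mathbb E\,\partial_{\tilde V}\varphi(X):\ \varphi\in C_c^1,\ |\varphi|\le w^2,\ \|V\|\le1\big\}.
$$
When $\beta=0$ we omit the coordinate $p=0$. For $t\ge1$, write
$$\mathcal B_t=\mathcal B(Y_t,p_t),\qquad \mathcal E_t=\epsilon(\mathcal B_t+M_t).$$

Integration along a segment gives, for $\|V\|\le1$ and $|\varphi|\le w^2$,
$$
|\mathbb E\varphi(X+\tilde V)-\mathbb E\varphi(X)|\le C\|V\|\,\mathcal B(X).\tag{B.2}
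$$
This holds first for $\varphi\in C_c^1$. Such functions determine the $w^2$-weighted total variation norm, so it holds for Borel $\varphi$ as well.

### B.2 The joint law remains regular

**Lemma B.1.** *Under Assumptions 1 and 2, for $\epsilon\le\epsilon_0$, we have $\mathcal B_1\le C_0$ and $\mathcal B_{t+1}\le\frac12\mathcal B_t+CM_t$ for $t\ge1$.*

*Proof under (N).* Given the past, $(Y_{t+1},p_{t+1})=x-\eta(1-\beta)\tilde\xi_t$, where $x$ is fixed and $w(x)\le Cw(\Theta_t,p_t)$. Thus $\partial_{\tilde V}$ is a constant multiple of the derivative in $\xi_t$ along $V$. Integrate by parts against the product density of the sampling errors. The test function is bounded by $Cw(\Theta_t,p_t)^2(1+\|\xi_t\|^2)$, so (N) gives $\mathcal B_{t+1}\le CM_t$ for every $t\ge0$.

*Proof under (H).* Let $f(\theta)=\theta-\eta\nabla L(\theta)$, and let $\mathsf T$ apply $f$ to every worker. For small $\epsilon$, a Neumann series gives $\|(Df)^{-1}\|\le2\|(\nabla^2L)^{-1}\|/\eta$ on each cell $U$. For a unit vector $b$, the field $R=(Df)^{-1}b$ therefore satisfies
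$$|R|\le Cr_U,\qquad|\operatorname{div}R|\le C.$$

Let $c_U$ be the center of the ball contained in $U$. By convexity, the outward normal $\nu$ satisfies $(\theta-c_U)\cdot\nu\ge r_U$. For smooth $\varrho\ge0$, the divergence theorem applied to $\varrho(\theta)(\theta-c_U)$ gives
$$
r_U\int_{\partial U}\varrho\le d\int_U\varrho+Br_U\int_U|\nabla\varrho|.\tag{B.3}
$$

Suppose first that $\Theta$ has a smooth density $\varrho$. Fix all workers except $i$. Let $\varphi$ be an admissible test function and put $\Phi=\varphi\circ\mathsf T$, so that $|\Phi|\le Cw^2$. On $U$ we have $(b\cdot\nabla_i\varphi)\circ\mathsf T=R\cdot\nabla_i\Phi$, and
$$
\int_U\varrho\,R\cdot\nabla_i\Phi=\int_{\partial U}\varrho\,\Phi\,R\cdot\nu-\int_U\Phi\,(R\cdot\nabla_i\varrho+\varrho\operatorname{div}R).
$$
The weight $w$ varies by a bounded factor on a cell. By (B.3), the absolute value of this expression is at most
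$$C\int_Uw^2\big(\epsilon|\nabla_i\varrho|+\varrho\big).$$
Sum over cells, integrate over the other workers, and sum over coordinate directions. Duality gives $\int w^2|\nabla\varrho|\le C\mathcal B(\Theta)$, and hence
$$
\mathcal B(\mathsf T\Theta)\le C\epsilon\,\mathcal B(\Theta)+C\,\mathbb Ew(\Theta)^2.\tag{B.4}
$$

For a general law with $\mathcal B(\Theta)<\infty$, mollify it. This multiplies the right side by at most a constant. By (B.2), the mollified laws converge in total variation. Since $(\partial_V\varphi)\circ\mathsf T$ is bounded, (B.4) passes to the limit.

Adding independent noise multiplies $\mathcal B$ by at most $C(1+\sigma^2)$, as follows by conditioning on the noise and translating $\varphi$. Finally,
$$(\partial_V\varphi)(WY)=\partial_{W^{-1}V}(\varphi\circ W)(Y),\qquad|\varphi\circ W|\le w^2,$$
so $\mathcal B(\Theta_t)\le C\mathcal B_t$. Therefore $\mathcal B_{t+1}\le C\epsilon\mathcal B_t+CM_t$, and we take $C\epsilon\le1/2$. The bound on $\mathcal B_1$ follows from $\mathcal B(\Theta_0)<\infty$. ∎

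### B.3 Roughness behaves like independent noise

Write $e_i=e(\theta_{i,t})$ and $a_i=\nabla F(\theta_{i,t})$. Let $i\sim j$ mean that rows $i$ and $j$ of $W_{t-1}$ agree.

**Lemma B.2.** *For $t\ge1$ and $\epsilon\le\epsilon_0$:*

*(i) If $H$ is $C$-Lipschitz and $|H|\le Cw$, then $\mathbb E\langle e_i,H(\Theta_t,p_t)\rangle=O(\mathcal E_t)$.*

*(ii) $\mathbb E[\langle e_i,e_j\rangle\mathbf 1_{i\not\sim j}]=O(\mathcal E_t)$.*

*(iii) $\mathbb E|e_i|^2\le G^2+\kappa^2\mathbb E|a_i|^2+C\mathcal E_t$. If Assumption 1 is tight, equality holds up to $O(\mathcal E_t)$.*

*Proof.* Condition on $W_{t-1}=W$, which is independent of $(Y_t,p_t)$. Each integrand is a Borel function of $(Y_t,p_t)$ bounded by $Cw^2$. For a fixed $y\in\mathbb R^m$, shift this state by $\tilde V$ with $V_k=y_ku$. By (B.2), the expectation changes by $O(\epsilon\mathcal B_t)$. The shift moves $\theta_{k,t}$ by $(Wy)_ku$.

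For (i) and (iii), take $y=\mathbf 1$. The value of $H$ changes by $O(\epsilon)$. Averaging over $u$ and applying (2) proves both claims.

For (ii), two distinct rows with sum one are linearly independent. Choose $y$ with $(Wy)_i=1$ and $(Wy)_j=0$. After the shift and the average over $u$, the integrand is
$$\langle\mathbb E_ue(\theta_{i,t}+u),e_j\rangle=O\big(\epsilon\,w(\Theta_t,p_t)^2\big).$$
Only finitely many vectors $y$ are needed, so the constants are uniform. ∎

Workers in one group have equal errors, and groups have size at most $m/n$. Consequently
$$
\mathbb E|\bar e|^2\le\frac1n\mathbb E\|e\|^2+C\mathcal E_t.\tag{B.5}
$$
For symmetric protocols all groups have the same size, and equality holds up to $O(\mathcal E_t)$.

## C PROOF OF STABILITY FOR GENERAL ENVELOPES

### C.1 Proof of Theorem 1

Put $z_t=\bar\theta_t-\bar p_t$. By (B.1), $z_{t+1}=z_t-\eta(\bar a+\bar e+\bar\xi)$. Define
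$$
A_t^2=\mathbb E|\nabla F(z_t)|^2,\qquad D_t=\ell\big(\|P\Theta_t\|_{L^2}+2\|p_t\|_{L^2}\big).
$$
Then $\|a-\nabla F(z_t)\|_{L^2}\le D_t$ and $M_t\le C(1+A_t^2+D_t^2)$. For $t\ge1$, Lemma B.2 and (B.5) give
$$
\begin{aligned}
\mathbb E\langle\nabla F(z_t),\bar a+\bar e+\bar\xi\rangle&\ge A_t^2-A_tD_t-C\mathcal E_t,\\
\mathbb E|\bar a+\bar e+\bar\xi|^2&\le(1+\kappa^2/n)(A_t+D_t)^2+G^2/n+\sigma^2/m+C\mathcal E_t,\\
\mathbb E\|\hat g_t\|^2&\le(1+\kappa^2)(A_t+D_t)^2+G^2+\sigma^2+C\mathcal E_t.
\end{aligned}
$$

**Descent of the envelope.** We have
$$-A^2+AD+(1-\delta)(A+D)^2\le-\delta A^2+3AD+D^2\le-\tfrac34\delta A^2+\tfrac{10}{\delta}D^2.$$
Smoothness of $F$ and the first condition in (3) therefore imply
$$
\mathbb EF(z_{t+1})\le\mathbb EF(z_t)-\frac{3\delta\eta}{4}A_t^2+\frac{10\eta}{\delta}D_t^2+\frac{\eta\alpha}{2}\Big(\frac{G^2}{n}+\frac{\sigma^2}{m}\Big)+C\mathcal E_t.\tag{C.1}
$$

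**Contraction of the deviations.** Equation (B.1) gives
$$
D_{t+1}/\ell\le\rho\|P\Theta_t\|_{L^2}+\big(\rho(1-\beta)+2\beta\big)\big(\|p_t\|_{L^2}+\eta\|\hat g_t\|_{L^2}\big).
$$
The coefficient $\rho(1-\beta)+2\beta$ is at most both $2(1-\gamma)$ and $\omega$. Hence $D_{t+1}\le(1-\gamma)D_t+\omega\alpha\|\hat g_t\|_{L^2}$. Convexity of the square and the second condition in (3) yield
$$
D_{t+1}^2\le(1-\gamma)D_t^2+\frac{\delta^2\gamma}{200}(A_t^2+D_t^2)+\frac{\omega^2\alpha^2}{\gamma}(G^2+\sigma^2)+C\mathcal E_t.\tag{C.2}
$$

**A Lyapunov function that includes the regularity of the law.** Let
$$
\mathcal V_t=\mathbb EF(z_t)+\frac{25\eta}{\delta\gamma}D_t^2+C_*\epsilon\mathcal B_t.
$$
In the weighted sum of (C.1) and (C.2), the change has coefficient $-5\delta\eta/8$ on $A_t^2$ and at most $-14\eta/\delta$ on $D_t^2$. Choose $C_*$ large enough that the contraction in Lemma B.1 absorbs all errors involving $\mathcal B_t$. Then choose $\epsilon$ small enough to absorb the terms $C\epsilon(A_t^2+D_t^2)$. We obtain
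$$
\mathcal V_{t+1}\le\mathcal V_t-\frac{\delta\eta}{2}A_t^2-\frac{12\eta}{\delta}D_t^2-\frac{C_*\epsilon}{4}\mathcal B_t+\frac{\delta\eta}{2}\Gamma.\tag{C.3}
$$
Since $\mathbb E|\nabla F(\bar\theta_t)|^2\le2(A_t^2+D_t^2)$, summation proves (4).

**Geometric convergence.** Suppose $|\nabla F|^2\ge2\mu F$, and put $r=\delta\eta\mu/5$. Then $r\le\gamma/4$. Indeed, if $\omega\ge1/20$, condition (3) gives $\alpha\le\gamma$. Otherwise $\gamma>2/5$ and $\delta\alpha\le2\delta(1-\delta)\le1/2$.

Equation (C.3) now gives $\mathcal V_{t+1}\le(1-r)\mathcal V_t+\delta\eta\Gamma/2$. Thus
$$
\mathcal V_t\le\mathcal U_t:=K_1(1-r)^{t-1}+\frac{5\Gamma}{2\mu},\qquad K_1=\max\{\mathcal V_1,D_1^2/\ell\}.
$$
Nonnegativity and smoothness of $F$ imply $|\nabla F|^2\le2\ell F$, so $A_t^2\le2\ell\mathcal U_t$. Also $\epsilon\mathcal B_t\le\mathcal U_t/C_*$ and $\Gamma\le\ell\mathcal U_t$. With $C_*$ and the constant in $\Gamma$ chosen large enough, (C.2) becomes
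$$D_{t+1}^2\le(1-3\gamma/4)D_t^2+\gamma\ell\,\mathcal U_t/2.$$
Since $\mathcal U_{t+1}\ge(1-\gamma/4)\mathcal U_t$, induction gives $D_t^2\le\ell\mathcal U_t$.

Smoothness also gives $F(\bar\theta_t)\le2F(z_t)+\ell|\bar p_t|^2$, so $\mathbb EF(\bar\theta_t)\le\frac94\mathcal U_t$. Finally, $L\le(1+C\epsilon)F+C\epsilon$. After enlarging the constant in $\Gamma$,
$$
\mathbb EL(\bar\theta_t)\le3K_1(1-r)^{t-1}+6\Gamma/\mu.\tag{C.4}
$$
This proves (5). Every estimate used only upper bounds on $\eta$ and $1/\eta$ besides (3), which gives the stated uniformity. ∎

### C.2 Smooth ripples without noise

A smooth periodic ripple has a singular Hessian somewhere, so it does not satisfy (H). The argument still applies over any fixed horizon.

**Proposition C.1.** *Let $L$ be a periodic ripple as in Example 2, with $F,\phi\in C^3$, $\nabla^3F$ bounded, and $\det\nabla^2\phi\ne0$ almost everywhere. Assume (3) and the conditions in (H) on the algorithm, noise, and initialization. For every $\varsigma>0$ and all sufficiently small $\epsilon$, there is a stopping time $\tau$ with*
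$$\mathbb P(\tau<T)\le T(m\varsigma+C_0\epsilon)\qquad(T\ge1),$$
*such that the conclusions of Theorem 1 hold with each time-$t$ expectation restricted to $\{\tau\ge t\}$. The constants may depend on $\varsigma$.*

*Proof.* Choose finitely many disjoint open cubes covering a fraction $1-\varsigma$ of a period cube, with $\nabla^2\phi$ invertible on their closures. Their periodic copies, scaled by $\epsilon$, satisfy the cell bounds in (H) with $B$ independent of small $\epsilon$. Let $\tau$ be the first time a worker lies outside the cells.

Restrict all time-$t$ expectations, including the one defining $\mathcal B_t$, to $\{\tau\ge t\}$. This event is determined before $\xi_{t-1}$ and $W_{t-1}$ are drawn, so Lemma B.2 keeps its upper bounds. The proof of Lemma B.1 bounds each cell separately and is unchanged. Passing from $\{\tau\ge t\}$ to $\{\tau\ge t+1\}$ decreases the left sides of (C.1) and (C.2). The proof of Theorem 1 therefore applies.

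Apply (B.2) to the indicator that worker $i$ is outside the cells, and average over $u$. This gives $\mathbb P(\tau=t)\le m\varsigma+C\epsilon\mathcal B_t$, with $\mathcal B(\Theta_0)$ at $t=0$. Lemma B.1 and (C.3) bound the sum of these regularity terms over $t<T$ by $C_0T$. ∎

## D PROOF OF THE EXACT THRESHOLD

### D.1 An energy identity

Start the noiseless algorithm on $F$ at $(\Theta,p)$, and let $Q(\Theta,p)$ be the expected sum of $\sum_i|\theta_i|^2$ over all times, including time zero. By hypothesis, $Q$ is a finite nonnegative quadratic form. One noiseless step lowers its expectation by exactly $\sum_i|\theta_i|^2$.

A gradient error $\zeta$ adds $(-(1-\beta)\eta W\zeta,\ \beta\eta\zeta)$ to the next state. Define an $m\times m$ matrix $K$ by
$$
\mathbb E_WQ\big(-(1-\beta)\eta W\zeta,\ \beta\eta\zeta\big)=\sum_{i,j}K_{ij}\langle\zeta_i,\zeta_j\rangle.
$$
By symmetry, $k=\sum_{j\in\mathcal S}K_{ij}$ has the same value for every group $\mathcal S$ and every $i\in\mathcal S$. By definition, $\Lambda=\kappa^2\ell^2k$. Both $k$ and $K_{ii}$ are positive, because the corresponding errors move the worker mean.

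For the actual run, put $V_t=\mathbb E\sum_i|\theta_{i,t}|^2$ and $Q_t=\mathbb EQ(\Theta_t,p_t)$. Take $\zeta=e+\xi$ and expand $Q_{t+1}$. Lemma B.2(i) controls the cross term with the state, and parts (ii) and (iii) evaluate the quadratic term. Hence
$$
Q_{t+1}-Q_t=(\Lambda-1)V_t+s_t+O(\mathcal E_t),\qquad s_t=kmG^2+\sum_iK_{ii}\mathbb E|\xi_{i,t}|^2.\tag{D.1}
$$
We have $c\le s_t\le C$. Under (H), the lower bound uses $G>0$. Under (N), each coordinate of the noise has density at most $B$, and so has variance at least $1/(12B^2)$.

Let $\Sigma_T=\sum_{t=1}^TM_t$. Equation (B.1) gives $\mathbb E\|p_{t+1}\|^2\le\beta\,\mathbb E\|p_t\|^2+C(1+V_t)$. Together with Lemma B.1, this yields
$$
\Sigma_T\le C_0+C\sum_{t=1}^T(1+V_t),\qquad\sum_{t=1}^T\mathcal E_t\le C_0+C\epsilon\Sigma_T.\tag{D.2}
$$

### D.2 The two sides of the threshold

If $\Lambda<1$, sum (D.1) and use $Q_{T+1}\ge0$ and (D.2). For small $\epsilon$ we obtain $\sum_{t\le T}V_t\le C_0+CT$. Since $|L|\le C(1+|\theta|^2)$, the sequence $R_T$ is bounded.

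If $\Lambda>1$, the same summation gives
$$CM_{T+1}\ge Q_{T+1}\ge c\Sigma_T-C_0.$$
Since $\Sigma_T\ge T$, eventually $\Sigma_{T+1}\ge(1+c')\Sigma_T$ for some $c'>0$.

To transfer this growth to the averaged model, write $\bar\theta_{t+1}$ as a linear function of $(\Theta_t,p_t)$ minus $(1-\beta)\eta(\bar e+\bar\xi)$. Here $\kappa>0$, so Lemma B.2 and equality in (B.5) give
$$\mathbb E|\bar\theta_{t+1}|^2\ge c(1+V_t)-C\mathcal E_t.$$
By (D.2), the sum over $t\le T$ is at least $c\Sigma_T-C_0$. Finally, $L\ge F/2-1$ for small $\epsilon$. Thus $R_T$ grows exponentially.

### D.3 Evaluation of the threshold

**Part (a).** Put $s=1+\beta-\alpha(1-\beta)$. The mean response satisfies
$$\bar x_{k+1}=s\bar x_k-\beta\bar x_{k-1},\qquad\bar x_0=0,\qquad\bar x_1=-\alpha(1-\beta)\kappa/n.$$
Let $S_0=\sum_k\bar x_k^2$ and $S_1=\sum_k\bar x_k\bar x_{k+1}$. Multiplying the recursion by $\bar x_k$ and summing gives $(1+\beta)S_1=sS_0$. Squaring and summing gives $S_0-\bar x_1^2=(s^2+\beta^2)S_0-2s\beta S_1$. Therefore
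$$S_0=\frac{\alpha\kappa^2}{n^2\big(2-\alpha\frac{1-\beta}{1+\beta}\big)}.$$
Now $|x_k|^2/|\mathcal S|\ge n\bar x_k^2$, with equality for global averaging. This proves (6).

**Part (b).** For $\beta=0$,
$$
\Lambda=\alpha^2\kappa^2\sum_{k\ge1}(1-\alpha)^{2k-2}c_k,\qquad c_k=\frac{\mathbb E|W_{k-1}\cdots W_0\mathbf 1_{\mathcal S}|^2}{|\mathcal S|}.
$$
For the three symmetric protocols, $c_k$ equals, respectively,
$$1,\qquad\frac2m+\Big(1-\frac2m\Big)\rho^{2k},\qquad\frac1m\sum_j\lambda_j^{2k}.$$
The last expression gives (8). In each case, $\Lambda/\kappa^2$ is an average of functions $\alpha^2q/(1-q(1-\alpha)^2)$ with $q\in[0,1]$, and $q=1$ has weight $1/n$. These functions are nondecreasing on $(0,2)$, and the one with $q=1$ increases strictly from $0$ to $\infty$. This proves existence and uniqueness of $\eta_*$.

Splitting $\mathbf 1_{\mathcal S}$ into its mean and centered parts gives $1/n\le c_k\le1/n+(1-1/n)\rho^{2k}$. In particular $c_k<1$ when $n>1$, which proves the inequalities in (7). It also gives
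$$
0\le\Lambda-\frac{\alpha\kappa^2}{n(2-\alpha)}\le\frac{\alpha^2\kappa^2}{1-\rho^2}.
$$
At the threshold, $\alpha\le2n/\kappa^2$, so the right side tends to zero as $\kappa\to\infty$. Hence $\eta_*\ell\kappa^2\to2n$, proving the limit in (7).

**Part (c).** Lemma B.2 and (B.5) give
$$\mathbb E|\bar\theta_{t+1}|^2=(1-\alpha)^2\mathbb E|\bar\theta_t|^2+\eta^2(G^2/n+\sigma^2/m)+O(\mathcal E_t).$$
Since $\Lambda=0$, Subsection D.2 and (D.2) show that the time average of $\mathcal E_t$ has upper limit at most $C\epsilon$. Solve the recursion, average over time, and use $|L-F|\le B\epsilon\chi^2$. ∎

## E PROOFS OF THE SEPARATIONS

### E.1 Proof of Theorem 3

We first choose $\kappa$ large and then $\epsilon$ small. Set $h=1+\kappa^2$ and $F=\frac12|\theta|^2$. All learning rates under consideration are at most $2n/\kappa^2$, so we may assume $\eta\le\delta/2$.

**A pleated bowl.** Take at least $\pi/\epsilon$ equally spaced rays from the origin, and let $s(\theta)$ be the distance to their union. This function is piecewise linear and homogeneous. Almost everywhere,
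$$|\nabla s|=1,\qquad\langle\nabla s,\theta\rangle=s\le\epsilon|\theta|.$$
Define
$$
\psi=\operatorname{dist}\Big(s,\frac{\epsilon^2}{\kappa}\mathbb Z\Big),\qquad g=|\theta|+\kappa\psi,\qquad L_0=\tfrac12g^2.
$$
Then $0\le\psi\le\min\{\epsilon|\theta|,\epsilon^2/(2\kappa)\}$ and $\nabla\psi=\pm\nabla s$. Consequently $g$ and $\langle\nabla g,\theta\rangle$ both equal $(1+O(\epsilon))|\theta|$, and $|\nabla g|^2=h+O(\epsilon)$. Uniformly for $\eta\le1$,
$$
|\theta-\eta\nabla L_0(\theta)|^2=|\theta|^2\big[1+\eta(\eta h-2+O(\epsilon))\big].\tag{E.1}
$$

**Making the pieces sharp.** The loss $L_0$ is smooth on an open set of full measure. Write this set as a countable union of closed squares with disjoint interiors. Subdivide them until each square, of side $\lambda$, satisfies
$$\lambda\le\epsilon^2,\qquad\|\nabla^2L_0\|\le\frac{\delta}{8\lambda},\qquad\|\nabla^3L_0\|\le\lambda^{-2}.$$
In coordinates $(x,y)\in[0,\lambda]^2$ on such a square, set
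$$b=\frac{\delta}{4\lambda}\min\{x,\lambda-x\}\min\{y,\lambda-y\}.$$
Put $b=0$ elsewhere and $L=L_0+b$. Each bump, extended by zero, is $\delta/4$-Lipschitz, and so is their supremum $b$. Also $0\le b\le\epsilon^2/16$.

On each open quarter of a square, both singular values of $\nabla^2b$ equal $\delta/(4\lambda)$, and $\nabla^3b=0$. Thus $\|(\nabla^2L)^{-1}\|\le8\lambda/\delta$. The quarters satisfy the cell conditions in (H) with $r_U=\lambda/4$ and any $B\ge64/\delta^2$.

**Centralized SGD.** The following bounds follow from (E.1) for small $\epsilon$, and extend to limiting gradients by continuity. If $\eta h\le2(1-\delta)$, then
$$|\theta_{t+1}|\le(1-\eta\delta/2)|\theta_t|+\eta\delta/4+\eta|\bar\xi_t|.$$
Second moments remain bounded, which proves (a).

If $\eta h\ge2(1+\delta)$ and $|\theta_t|\ge1$, then
$$
|\theta_{t+1}|\ge(1+\eta\delta/4)|\theta_t|-\eta|\bar\xi_t|.\tag{E.2}
$$
This proves divergence for $\sigma=0$. For $\sigma>0$, choose $R\ge1$ so large that, with probability at least $1/2$,
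$$|\bar\xi_k|\le\tfrac{\delta}{8}R(1+\eta\delta/8)^k\quad\text{for all }k\ge0.$$
From any point of norm at least $R$, (E.2) then gives $|\theta_k|\ge R(1+\eta\delta/8)^k$. From an arbitrary point, one Gaussian step reaches norm at least $R$ with probability bounded below uniformly in that point. The conditional probability of divergence given the past is therefore bounded below by a positive constant. By Lévy's zero–one law, divergence has probability one.

**Gossip.** We have $|L-F|\le\epsilon^2(1+|\theta|)$ and
$$e=\kappa|\theta|\nabla\psi+\kappa\psi\nabla g+\nabla b.$$
For small $\epsilon$, this gives $|e|\le\kappa|\theta|+\delta/2$, so $|e|^2\le1+(1+\delta/2)\kappa^2|\theta|^2$. By Example 1, Assumption 1 holds with $G=1$ and $\kappa^2$ replaced by $(1+\delta/2)\kappa^2$. Throughout the interval in (b),
$$\eta h_n\le\eta+2(1+\delta/2)(1-\delta)\le2(1-\delta/4).$$
The second condition in (3), with $\delta/4$, holds for large $\kappa$ because $\eta\kappa\le2n/\kappa$.

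Assumption 2 holds uniformly over $\sigma\in[\sigma_0,1]$: use (N) if $\sigma_0>0$ and (H) if $\sigma_0=0$. The explicit terms in $\Gamma$ tend to zero as $\kappa\to\infty$. Fix $\kappa$ large, and then choose $\epsilon\le\sqrt\Delta$ small enough for the whole compact interval of learning rates. Equation (5) gives $\limsup_t\mathbb EL(\bar\theta_t)\le\Delta$.

For fixed $W$ and $\sigma=0$, let $\Psi(\Theta_0)$ be the lower limit of the time-averaged loss. Fatou's lemma gives $\int\Psi\varrho\le\Delta$ for every compactly supported $C^1$ probability density $\varrho$. Hence $\Psi\le\Delta$ almost everywhere. ∎

### E.2 Proof of Theorem 4

**Lower bound.** Put $q=1/(1+\kappa^2)$, and let $N$ be a large multiple of $1+\kappa^2$. Divide a period into $N$ equal intervals. Independently for each coordinate, choose $qN$ intervals uniformly at random and set $Z_a=1/q$ on them and $Z_a=0$ on the others. At endpoints, use right derivatives. Choose the signs of $\theta_*$ independently and uniformly.

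Fix a coordinate $a$. Condition on the algorithm's randomness and on the data of all other coordinates. Consider the $T$-step run in which every query receives the answer zero in coordinate $a$. Its queries and output do not depend on $(Z_a,\theta_{*,a})$.

This run visits at most $kT$ of the $N$ intervals. All of them have $Z_a=0$ with probability at least
$$P_N=\prod_{j=0}^{kT-1}\Big(1-\frac{qN}{N-j}\Big).$$
On this event, the actual run coincides with the one just described. The event does not involve $\theta_{*,a}$, so that sign remains uniform given $Z_a$. Coordinate $a$ then contributes at least $1/(2d)$ to the conditional expected loss.

Summing over coordinates gives $\Delta\ge P_N/2$. Letting $N\to\infty$ yields $2\Delta\ge(1-q)^{kT}$. Since $-\log(1-q)\le\kappa^{-2}$, part (a) follows.

**Upper bound.** The family satisfies Assumption 1 with $\ell=\mu=1$, $G=0$, and a constant $B$ independent of the step pattern and of $\epsilon$. Take $\delta=1/2$ and $\eta=1/h_n$. Condition (3) holds because
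$$\omega\eta\sqrt{1+\kappa^2}\le2n/\kappa\le\gamma/40.$$
After the first step,
$$(\bar\theta_1-\theta_*)_a=(\eta Z_a(0)-1)\theta_{*,a}-\eta\bar\xi_{0,a},\qquad|\eta Z_a(0)-1|\le n,\qquad D_1\le\eta\sigma.$$
Choose $\sigma$ small and then $\epsilon$ small, so that $K_1\le n^2$ and $6\Gamma\le\Delta/2$ in (C.4). It follows that
$$\mathbb EL(\bar\theta_t)\le3n^2\exp\Big(-\frac{t-1}{10h_n}\Big)+\frac\Delta2.$$
Since $h_n\le2\kappa^2/n$ and $n\le1/(4\Delta)$, this proves part (b). ∎
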